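# A Trichotomy Theorem for Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Kleinberg's three clustering axioms become satisfiable once the number $k$ of clusters is fixed. Which functions satisfy them? Existing uniqueness theorems add properties chosen with one algorithm in mind. We add only the requirement that the names of the points do not matter. For $n$ points and $6\le k\le n-4$, we prove that three possibilities remain. The function minimizes the $\ell_p$ norm of the in-cluster distances, or it computes a minimum $k$-cut for the similarities $d^{-p}$, or it cuts the minimum spanning tree. We assume no objective function, no continuity, and no relation between different values of $n$ or $k$. All three types occur. The third contains more than Single-Linkage: we construct a member that favors clusters of odd size. As a consequence we characterize Min-Sum $k$-clustering in this range, a problem left open by Zadeh and Ben-David.

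## 1 Introduction

An axiomatic theory of clustering should tell a user which methods remain once a few principles have been accepted. Kleinberg [Kle03] proposed Scale-Invariance, Richness and Consistency, and showed that no method remains. Zadeh and Ben-David [ZB09] studied these axioms with the number of clusters given. They proved that two further properties, Order-Consistency and MST-Coherence, single out Single-Linkage. They proposed to build a taxonomy of clustering functions in this way, and named Min-Sum as a function still to be characterized.

It has not been clear how large such a taxonomy would have to be. The axioms mention no objective, sum or tree, so one might expect many unrelated solutions. We show that, for $6\le k\le n-4$, a solution that treats the points symmetrically belongs to one of three classical paradigms:

- **Min-Sum.** It minimizes the sum of $d^p$ inside clusters for a fixed $p>0$, or it minimizes the largest cluster diameter.
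- **Min-Cut.** It minimizes the sum of $d^{-p}$ between clusters for a fixed $p>0$.
- **Spanning tree cuts.** It deletes $k-1$ edges from a minimum spanning tree (MST).

The proof has three stages. First, the axioms force a comparison of averages between any two partitionings that differ by one split and one merge. Second, they force these averages to be power means. Third, Consistency turns local optimality into global optimality.

Section 2 states the axioms, gives functions of each type, and states the trichotomy (theorem 3). Section 3 proves it. Section 4 characterizes Min-Sum and limits how a function of the third type can depart from Single-Linkage.

**More related work**

The closest results are [ZB09] and its continuation by Zadeh and Carlsson [ZC12], who treat Single-Linkage and a cut objective by assuming that the output is determined by a spanning tree or a Gomory-Hu tree. In theorem 3, trees and cuts appear only in the conclusion. Ackerman, Ben-David and Loker characterize linkage-based algorithms using hierarchy and locality assumptions [ABL10a], and compare common algorithms by their properties [ABL10b]. For hierarchical outputs, Carlsson and Mémoli [CM10] characterize Single-Linkage from other axioms, and Kuroda et al. [KDGT26] find uncountably many incompatible solutions of Kleinberg's axioms.

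Theorem 3 resembles Roberts' theorem [Rob79], in which a monotonicity condition on a choice rule forces it to optimize a sum. Power sums and their lexicographic limits also arise in welfare economics [dAG77, Rob80], where a separable ordering of the alternatives is assumed. Our lemma 7 is an argument of Bohnenblust [Boh40].

**Formal Preliminaries**

Let $S$ be a set of $n$ points. A *distance function* $d$ gives a positive length to each edge, that is, to each pair of distinct points. As in [Kle03, ZB09], the triangle inequality is not required. Fix $k$ and put $r=n-k$. A *partitioning function* $F$ maps each $d$ to a partitioning $F(d)$ of $S$ into $k$ nonempty clusters.

An edge is *inner* if its ends share a cluster, and *outer* otherwise. We identify a partitioning with its set of inner edges. We write $d(x,A)$ for the vector of distances from $x$ to the points of $A$. Put $\|y\|_p=(\sum y_i^p)^{1/p}$ for $0<p<\infty$, and $\|y\|_\infty=\max y_i$.

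*Monotone* means nondecreasing in each coordinate, and *homogeneous* means homogeneous of degree one. A positive monotone homogeneous function of positive vectors extends continuously to nonnegative vectors, by taking limits from above. Upper semicontinuity is immediate. Lower semicontinuity holds because vectors near $y$ dominate $(1-\delta)y$.

## 2 Trichotomy Theorem

The first three axioms are those of [Kle03], in the form used by [ZB09]. A *$\Gamma$-transformation* of $d$ weakly shrinks the inner edges of $\Gamma$ and weakly expands its outer edges.

SCALE-INVARIANCE. *$F(cd)=F(d)$ for all $c>0$.*

$k$-RICHNESS. *Every $k$-partitioning is $F(d)$ for some $d$.*

CONSISTENCY. *If $d'$ is an $F(d)$-transformation of $d$, then $F(d')=F(d)$.*

The fourth says that relabeling the points relabels the output. Ties must be broken somehow, so we require this only on a dense set.

SYMMETRY. *For a dense set of $d$, we have $F(\pi d)=\pi F(d)$ for all permutations $\pi$ of $S$.*

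We call $F$ a *clustering function* if it satisfies these four axioms.

For finite $p>0$, let Min-Sum$_p$ minimize $\sum_{e\in\Gamma}d(e)^p$, and let Min-Cut$_p$ minimize $\sum_{e\notin\Gamma}d(e)^{-p}$. Ties are broken by a fixed order on partitionings. For each $d$, the output of Min-Sum$_p$ is constant for large $p$. This defines Min-Sum$_\infty$, which minimizes the largest diameter.

**Theorem 1.** *Min-Sum$_p$ for $0<p\le\infty$ and Min-Cut$_p$ for $0<p<\infty$ are clustering functions.*

*Proof.* Let $p$ be finite. A $\Gamma$-transformation does not increase the cost of $\Gamma$ minus the cost of any rival, which gives Consistency. Scaling multiplies all costs by one factor. Inner edges of length 1 and sufficiently long outer edges produce any desired output. The optimum is unique on a dense set, which gives Symmetry. The first three axioms pass to $p=\infty$, where ties do not occur if the distances are distinct. □

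**Parity-Linkage**

Fix $\mu\ge1$. For a spanning forest $\Phi$ with $k$ components, let $\mathrm{odd}(\Phi)$ count the components of odd size, and put
$$\mathrm{cost}(\Phi)=\mu^{-\mathrm{odd}(\Phi)}\prod_{e\in\Phi}d(e).$$
*Parity-Linkage* returns the components of the cheapest forest. To break ties, multiply the length of the $i$-th edge by $1+\eta^i$. For all small $\eta>0$ the cheapest forest is then unique and independent of $\eta$. We break ties in the MST in the same way. The choice $\mu=1$ gives Single-Linkage.

Following [ZB09], a function is *MST-Coherent* if its output depends only on the MST and its edge lengths. It is *Order-Consistent* if its output depends only on the order of the edge lengths.

**Theorem 2.** *Parity-Linkage is an MST-Coherent clustering function. For $\mu>1$ and $3\le k\le n-2$ it differs from Single-Linkage.*

*Proof.* Scale-Invariance, $k$-Richness and Symmetry follow as in theorem 1, since all the forests have $n-k$ edges.

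Let $g$ be an edge of a forest $\Psi$, and let $P$ be any other path joining its ends. Deleting $g$ creates two pieces. Let $K$ be an even piece if there is one, and either piece otherwise. Some edge $h$ of $P$ leaves $K$. Then $\Psi-g+h$ is a forest with $k$ components and at least as many odd ones as $\Psi$. Indeed, moving an even piece changes no parity. If both pieces are odd, the deletion gains two odd components and the insertion loses at most two.

Taking $P$ in the MST shows that the cheapest forest lies in the MST. This gives MST-Coherence.

For Consistency, let $\Phi$ be a cheapest forest with components $\Gamma$, and change one edge at a time. Expanding an outer edge or shrinking an edge of $\Phi$ keeps $\Phi$ cheapest. Suppose we shrink an inner edge $g\notin\Phi$. Let $e$ be the longest edge on the path of $\Phi$ joining its ends. For every $\Psi\ni g$, the exchange above gives
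$$\mathrm{cost}(\Psi)\ge \mathrm{cost}(\Psi-g+h)\frac{d(g)}{d(e)}\ge\mathrm{cost}(\Phi)\frac{d(g)}{d(e)}=\mathrm{cost}(\Phi-e+g).$$
So $\Phi$ or $\Phi-e+g$ is cheapest, and both have components $\Gamma$. Applying this to the perturbed lengths proves Consistency.

Finally, take a path on four points with lengths $1,\mu,1$ and all other distances among them larger. Put the remaining points in $k-2$ tight, distant groups. Single-Linkage cuts the middle edge, but cutting an end edge is cheaper by a factor $\mu$. □

Thus Order-Consistency cannot be weakened to Scale-Invariance in the uniqueness theorem of [ZB09]. The third type below must also be larger than Single-Linkage.

**Theorem 3.** *Let $6\le k\le n-4$, and let $F$ be a clustering function. Then one of the following holds.*

*(I) There is $p\in(0,\infty]$ such that, for every $d$, $F(d)$ minimizes the $\ell_p$ norm of the inner distances.*

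*(II) There is $p\in(0,\infty)$ such that, for every $d$, $F(d)$ minimizes the sum of $d(e)^{-p}$ over the outer edges.*

*(III) For every $d$, $F(d)$ is obtained by deleting $k-1$ edges from a minimum spanning tree. No retained edge is more than $C$ times longer than a deleted one, where $C$ depends only on $F$.*

The type and the exponent can be read from one function $m(x,y)$, constructed in lemma 6. It describes how $F$ averages the distances from a point to a two-point cluster.

| Function | Type | $m(x,y)$ |
|---|:---:|:---:|
| Min-Sum$_\infty$ | I | $\max(x,y)$ |
| Min-Sum$_p$ | I | $((x^p+y^p)/2)^{1/p}$ |
| Min-Cut$_p$ | II | $((x^{-p}+y^{-p})/2)^{-1/p}$ |
| Single-Linkage, Parity-Linkage | III | $\min(x,y)$ |

**Table 1:** Representatives of the three types.

## 3 Proving the trichotomy

Throughout, $F$ is a clustering function, $k\ge6$ and $r\ge4$.

**Comparing two partitionings**

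**Lemma 4.** *Let $\Gamma\ne\Delta$ be $k$-partitionings.*

*(a) If $F(d)=\Gamma$, $d'\le d$ on $\Gamma\setminus\Delta$, and $d'\ge d$ on $\Delta\setminus\Gamma$, then $F(d')\ne\Delta$.*

*(b) There is a constant $R$ such that $F(d)\ne\Delta$ whenever every edge of $\Delta\setminus\Gamma$ is at least $R$ times longer than every edge of $\Gamma\setminus\Delta$.*

*Proof.* For (a), take $\min(d,d')$ on edges inner in both, $\max(d,d')$ on edges outer in both, and $d'$ elsewhere. This is a $\Gamma$-transformation of $d$ and a $\Delta$-transformation of $d'$. For (b), choose an input with output $\Gamma$ and let $R$ be the ratio of its extreme lengths. Rescale it and apply (a). □

Take a partitioning with at least $k$ *parts*, and collect the parts into at most $k$ *groups*. Parts not explicitly assigned form groups on their own. Prescribe the distances between different parts of the same group. An input with these distances is *staged* if edges inside parts are at most $\varepsilon$ and edges between groups are at least $1/\varepsilon$, for sufficiently small $\varepsilon$.

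**Lemma 5.** *On a staged input, every cluster lies in one group. A group with $g$ parts contains at most $g$ clusters, with equality only if the clusters are its parts.*

*Proof.* If a cluster meets two groups, cut all clusters along the groups, and merge within groups until $k$ clusters remain. Lemma 4(b) gives a contradiction.

If a group contains at least $g$ clusters and they are not its parts, replace them by its parts. Restore the total of $k$ by cutting clusters of other groups along their parts. All new inner edges lie inside parts and all lost ones lie between parts, so lemma 4(b) applies again. □

For a pair $\alpha$ of parts of a partitioning $X$, let $X/\alpha$ be the result of merging them, and let $d_\alpha$ be the matrix of distances between them. Two pairs are *disjoint* if they share no part. A *mean* is a monotone homogeneous function of a matrix that equals 1 on the all-ones matrix $\mathbf 1$. It lies between the smallest and largest entries.

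**Lemma 6.** *For each shape $a\times b$ with $a+b\le r+1$ there is a mean $m$, invariant under transposition and under permutations of rows and columns, with the following property. For each $(k+1)$-partitioning $X$ and distinct pairs $\alpha,\alpha'$,*
$$F(d)=X/\alpha\quad\Longrightarrow\quad m(d_\alpha)\le\lambda_X(\alpha,\alpha')\,m(d_{\alpha'}).\tag{1}$$
*The constants are positive, invariant under relabeling, and satisfy $\lambda_X(\alpha,\alpha')\lambda_X(\alpha',\alpha)=1$.*

*Proof.* 1. *Thresholds.* Let $\alpha,\beta$ be disjoint. Stage an input with groups $\alpha$ and $\beta$, with $d_\alpha=M$ and $d_\beta=s\mathbf 1$. The output is $X/\alpha$ or $X/\beta$. By lemma 4 there is a threshold $\theta_{\alpha\beta}(M)\in(0,\infty)$ such that the output is $X/\alpha$ for larger $s$ and $X/\beta$ for smaller $s$. The threshold is monotone and homogeneous.

By lemma 4(a), on *any* input with $d_\beta=s\mathbf1$, the inequality $s>\theta_{\alpha\beta}(d_\alpha)$ excludes $X/\beta$, and $s<\theta_{\alpha\beta}(d_\alpha)$ excludes $X/\alpha$. Every output persists on an open set of arbitrarily small transformations. Hence Symmetry and continuity make the thresholds invariant under relabeling.

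2. *A common scale.* Let $\beta$ be disjoint from $\alpha$ and $\alpha'$. We claim that $F(d)=X/\alpha$ implies $\theta_{\alpha\beta}(d_\alpha)\le\theta_{\alpha'\beta}(d_{\alpha'})$.

Otherwise choose $s$ strictly between them. Stage an input with two groups: $\beta$, with distances $s$, and all other parts, with distances from $d$. Step 1 excludes both $X/\alpha$ and $X/\beta$. If $\beta$ is merged, lemma 5 makes the output $X/\beta$. If not, its parts are clusters, so expanding $d_\beta$ preserves the output. A large expansion gives an $X/\alpha$-transformation of $d$, so the output is $X/\alpha$. Both cases are contradictions.

3. *Independence of $\beta$.* Let $\alpha,\beta,\gamma$ be pairwise disjoint. Apply step 2 to the inputs that define $\theta_{\alpha\gamma}$, on both sides of the threshold. This gives $\theta_{\alpha\beta}=\theta_{\gamma\beta}(\mathbf1)\,\theta_{\alpha\gamma}$. There are at least five parts outside $\alpha$, so any two pairs of them are linked by a chain of consecutively disjoint pairs. Thus all the $\theta_{\alpha\beta}$ are multiples of one mean $m_{X,\alpha}$.

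4. *Independence of $X$.* Let $\alpha,\beta,\gamma$ be pairwise disjoint in a $(k+2)$-partitioning $Z$. Stage them as groups with distances $M$, $s\mathbf1$ and $t\mathbf1$. The output merges exactly two of them. Put
$$\theta=\theta^{Z/\gamma}_{\alpha\beta}(M),\qquad\theta'=\theta^{Z/\beta}_{\alpha\gamma}(M),\qquad c=\theta^{Z/\alpha}_{\beta\gamma}(\mathbf1).$$
If $\theta'<c\theta$, choose $s<\theta$ and $\theta'<t<cs$. Step 1 then excludes all three outputs. Reversing the inequalities rules out $\theta'>c\theta$.

So $m_{X,\alpha}$ is unchanged when, outside $\alpha$, we split one part and merge two others. By always merging into the largest part outside $\alpha$, we reach a partitioning with at most one non-singleton part outside $\alpha$. By relabeling, $m_{X,\alpha}$ depends only on the shape.

Step 2 now gives (1) with the constant $\theta_{\alpha'\beta}(\mathbf1)/\theta_{\alpha\beta}(\mathbf1)$. Take the geometric mean of these constants over all $\beta$ disjoint from both pairs. □

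**Lemma 7.** *Let $\oplus$ be a continuous, commutative, monotone, homogeneous operation on $[0,\infty)$ with $1\oplus1>1$. Put $\varphi(1)=1$ and $\varphi(j+1)=\varphi(j)\oplus1$. If $\varphi(i)\oplus\varphi(j)=\varphi(i+j)$ for all $i,j$, then $x\oplus y=\|(x,y)\|_p$ for some finite $p>0$.*

*Proof.* Homogeneity and induction give $\varphi(ij)=\varphi(i)\varphi(j)$. Since $\varphi$ is nondecreasing and $\varphi(2)>1$, comparing powers of $j$ with powers of 2 gives $\varphi(j)=j^{1/p}$. The formula thus holds when $(x/y)^p$ is rational, and everywhere by continuity. □

The proof now divides according to whether $m(1,y)$ is bounded as $y\to\infty$.

In both cases we use the following observation. Suppose that along a path of inputs the output starts at $\Gamma$ and does not remain there. Then there is a *switch* to some $\Delta\ne\Gamma$: a point such that both $\Gamma$ and $\Delta$ are output on the path arbitrarily near it.

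**The unbounded case**

Assume $m(1,y)\to\infty$. Write $m_j$ for the mean of a vector of length $j$. Write $a\ll b$ when $b/a$ exceeds a sufficiently large constant depending on $F$. Say that a point *moves* if its mean distance to another cluster is $\ll$ its mean distance to the rest of its own cluster. By (1), no point of an output moves.

**Lemma 8.** *$m_j(1,0,\dots,0)>0$ for all $j\le r$.*

*Proof.* Let $j\ge2$ be the first failure. Take $G=\{u,v,x,z\}\cup T$ with $|T|=j-2$, and put $K=T\cup\{v\}$. Let $t_1,t_2$ be the first two points of $T$, as far as they exist. Assign lengths $a_1\ll\dots\ll a_8$ as follows.

| $a_1$ | $a_2$ | $a_3$ | $a_4$ | $a_5$ | $a_6$ | $a_7$ | $a_8$ |
|:-:|:-:|:-:|:-:|:-:|:-:|:-:|:-:|
| $t_1v,\ t_2u$ | all others | $xz$ | $x$ to $K$ | $xu$ | $uz$ | $uv$ | $z$ to $K$ |

We also arrange that
$$m_2(a_3,a_5)\gg a_4,\qquad m_j(a_7,a_5,\dots,a_5)\ll a_6,\qquad m_2(a_3,a_8)\gg a_6.$$
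The first and third follow from unboundedness. For the second, fix $a_7/a_6$, let $a_7$ grow, and use the failure at $j$.

Stage $G$ as a group of singletons, with the other points in $k-2$ parts. The output splits $G$ into two clusters. Call them $P\ni z$ and $Q$.

Suppose $P$ misses $K$. If $P$ is $\{z\}$ or $\{z,x,u\}$, then $x$ moves. If $P$ is $\{z,x\}$ or $\{z,u\}$, then $u$ moves.

So $P$ meets $K$. If $|Q|\ge2$, a point of $P\cap K$ moves, by the minimality of $j$. If $Q=\{x\}$, then $z$ moves. If $Q=\{v\}$, then $t_1$ moves. If $Q=\{t\}\subseteq T$, then cutting $\{x,z\}$ off $P$ and merging $t$ with the remainder contradicts (1).

This leaves $Q=\{u\}$. If $j=2$, then $z$ moves, and if $j\ge4$, then $t_2$ moves. If $j=3$, the distances from $u$ within $G$ are $(a_2,a_5,a_6,a_7)$, and those from $z$ are $(a_3,a_6,a_8,a_8)$. So there is $s$ with
$$m_4(d(u,G-u))\ll s\ll m_4(d(z,G-z)).$$
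Since $r\ge4$, another group $B$ has at least two points. Divide it into two parts at distance $s$. If the output now keeps $G$ whole, cutting off $z$ and merging $B$ contradicts (1). Otherwise it keeps $B$ whole, and by Consistency it is the previous output. Then cutting $B$ and merging $u$ with $G-u$ contradicts (1). □

Lemma 8 lets us keep points apart. Choose at most $k$ *anchors*, and declare some pairs of an anchor and a non-anchor *forbidden*. If there are $k$ anchors, every other point must have an allowed anchor. Give length $L^2$ to edges between anchors, $L$ to forbidden pairs, and at most $\sqrt L$ to the rest.

For large $L$, *the output separates the anchors and all forbidden pairs*. If two anchors were together, one would move to a cluster without anchors. A point placed with a forbidden anchor would then move to a cluster containing none that is forbidden to it.

**Lemma 9.** *There is $p\in(0,\infty]$ with the following property. If $x$ lies in a cluster $A\ne\{x\}$ of $F(d)$ and $B$ is another cluster, then $\|d(x,A-x)\|_p\le\|d(x,B)\|_p$.*

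*Proof.* Put $q(y)=m_j(y)/m_j(1,0,\dots,0)$. Let $Y$ be a $k$-partitioning of $S-x$ with parts $A,B$. By (1), adding $x$ to $A$ can give the output only if
$$\lambda(Y;A,B)\,q(d(x,A))\le q(d(x,B)),$$
for a constant $\lambda(Y;A,B)=1/\lambda(Y;B,A)$. We show that these constants are 1 and that $q=\|\cdot\|_p$.

1. *Boards.* Divide $S$ into a set $A$, nonempty sets $B_1,\dots,B_{k-1}$, and two or three *mobile* points. The set $A$ may be empty. Each mobile $x$ has its own *home* $B_x$ among the $B_i$. Its distances to $B_x$ are equal, and we put $s_x=q(d(x,B_x))$. Its distances to $A$ and to the other mobile points are prescribed freely.

Choose an anchor in each $B_i$, and in $A$ if it is nonempty. Allow a non-mobile point only the anchor of its set, and a mobile $x$ only those of $A$ and $B_x$. Edges inside $A$ or a $B_i$ have length $1/L$. All edges not yet specified have length $\sqrt L$. We call such an input a *board*.

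For large $L$ the output is a *state* $J$: a set $J$ of mobile points forms the cluster $A\cup J$, and the others join their homes. This is immediate if $A\ne\emptyset$.

If $A=\emptyset$, let $C$ be the cluster without an anchor, and suppose it contains $t\in B_i$. Since $t$ does not move to its anchor, $C$ contains nothing outside $B_i$ except possibly the mobile point with home $B_i$. If that point were in $C$, then $t$ would again move. So $C\subseteq B_i$. Reunite $B_i$ and make one mobile point a singleton, choosing the one with home $B_i$ if it exists. This contradicts lemma 4(b).

For $x\notin J$ and $A\cup J\ne\emptyset$, let $T_x(J)$ be $q(d(x,A\cup J))$ times the constant comparing $A\cup J$ with $B_x$. State $J+x$ requires $s_x\ge T_x(J)$, and state $J$ requires $s_x\le T_x(J)$.

2. *Two mobile points.* We claim that
$$T_x(J)\le T_x(J+x').\tag2$$
By absorbing any third mobile point into $A$ or its home, we may assume that $J=\emptyset$, that $A\neq\emptyset$, and that only $x,x'$ are mobile. If (2) fails, choose $T_x(x')<s_x<T_x(\emptyset)$. Make $x'$ so close to $A$ that we can also choose $T_{x'}(\emptyset)<s_{x'}<T_{x'}(x)$. All four states are then excluded.

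3. *Three mobile points.* Let $u,v,w$ be mobile. Take two boards that differ only on $uv$ and $uw$, with thresholds $T$ and $T'$. We claim that
$$T_v(uw)<T'_v(u)\ \text{ and }\ \max\{T_w(u),T_w(v)\}<T'_w(uv)\quad\Longrightarrow\quad T_u(vw)\le T'_u(vw).\tag3$$
Otherwise choose $s_v$ and $s_w$ strictly inside the two gaps on the left, and choose $T'_u(vw)<s_u<T_u(vw)$. We consider four inputs, using (2) throughout.

- Take the first board with $s_w$ replaced by a huge value. The output is $\{v,w\}$.
- Take the first board with $uv$ made huge. The previous input and lemma 4(a) exclude $\{u,w\}$. States containing both $u$ and $v$ are excluded. The value $s_w$ excludes $\{u\}$ and $\{v\}$, and $s_v$ excludes $\{w\}$ and $\emptyset$. The output is $\{v,w\}$.
- Take the second board with $s_v$ replaced by a huge value. The output is $\{u,v\}$.
- Take the second board with $uw$ made huge. The previous input and lemma 4(a) exclude $\{v,w\}$. States containing both $u$ and $w$ are excluded. The value $s_v$ excludes $\{u,v\}$, $\{w\}$ and $\emptyset$, and $s_w$ excludes $\{v\}$. The output is $\{u\}$.

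The second and fourth inputs differ only on edges that are outer in both of their outputs. This contradicts lemma 4(a) and proves (3). By continuity, (2) and (3) also hold for nonnegative lengths.

4. *The constants.* Let $\lambda_1,\lambda_2$ be the constants in $T_w(u)$ and $T_w(uv)$. Set all freely prescribed lengths to 0, except for $uw=b$ on the first board, and $uv=a'$ and $uw=1$ on the second. As $a'\to0$, (3) says that $\lambda_1b<\lambda_2$ implies $b\le1$. So $\lambda_2\le\lambda_1$, and (2) gives equality.

Thus $\lambda(Y;A,B)$ is unchanged when a point is transferred between $A$ and a third part, keeping both nonempty. By reciprocity the same holds for $B$. We may therefore shrink $A$ and $B$ to singletons, where relabeling gives $\lambda=1$.

5. *The norm.* Now (3) reads
$$q(y_v,c,a)<q(y_v,a')\ \text{ and }\ q(y_w,\max(b,c))<q(y_w,c,b')\quad\Longrightarrow\quad q(y_u,a,b)\le q(y_u,a',b'),\tag4$$
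where $y_u,y_v,y_w$ have any common length from 0 to $r-2$.

By (2), $q(y,b')\le q(y,0,b')$. If this is strict, take $y_w=y$, $y_u=y_v=0$, $a=c=0$, $b$ slightly above $b'$, and $a'\to0$. Then (4) gives $b\le b'$, which is false. So zero entries do not affect $q$.

Put $x\oplus y=q(x,y)$. Taking $y_v=y_w=0$ in (4) and passing to the limit gives $q(y,a,c\oplus b)\le q(y,a\oplus c,b)$ whenever $c\oplus b>c$. Exchanging $a$ and $b$ gives equality if also $c\oplus a>c$.

Suppose $1\oplus1>1$. With $y$ empty and $c=1$ we get $\varphi(i)\oplus\varphi(j+1)=\varphi(i+1)\oplus\varphi(j)$, so lemma 7 applies. The equality then holds for all positive $a,b,c$. Letting $a\to0$ gives $q(y,c\oplus b)=q(y,c,b)$. Hence $q=\|\cdot\|_p$.

Suppose $1\oplus1=1$. It suffices to show that $q$ is 1 on every all-ones vector, since then $q=\max$. Otherwise $q(y,1)=1<q(y,1,1)$ for some all-ones $y$. In (4), take $y_w=y$, $y_u=y_v=0$, $a=0$, $c=b'=1$, $b$ slightly above 1, and $a'\downarrow1$. We obtain $b\le1$, a contradiction. □

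**Lemma 10.** *In the unbounded case, $F$ is of type I.*

*Proof.* Let $c(\Gamma)$ be the $\ell_p$ norm of the inner distances. We show that $F(d)=\Gamma$ implies $c(\Gamma)\le c(\Gamma')$ for every $\Gamma'$.

A *transversal* is a set of points that lie in distinct clusters of $\Gamma$ and in distinct clusters of $\Gamma'$. Let $\tau$ be the largest size of one. A transversal of size $k$ matches the clusters of $\Gamma$ with those of $\Gamma'$. A point is then *displaced* if its two clusters are not matched. Let $D$ be the least possible number of displaced points. We use induction on $k-\tau$, and on $D$ when $\tau=k$.

Suppose $c(\Gamma)>c(\Gamma')$. Take as anchors a transversal attaining $\tau$, and attaining $D$ if $\tau=k$. Forbid the pairs that are outer in both partitionings. Imposing the anchor lengths is a $\Gamma$-transformation.

We next shrink towards 0 a set $E$ of edges that avoid the anchors and are outer in both partitionings. The costs $c(\Gamma)$ and $c(\Gamma')$ stay fixed, and by lemma 4(a) the output is never $\Gamma'$. It suffices to find a switch to some $\Delta$ such that induction applies to $(\Gamma,\Delta)$ and $(\Delta,\Gamma')$. At that switch, $c(\Gamma)\le c(\Delta)\le c(\Gamma')$.

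*Case $\tau=k$.* Let $E$ consist of the edges between displaced points that are outer in both partitionings. For a displaced $x$, let $B$ be the $\Gamma$-cluster matched to its $\Gamma'$-cluster. Each edge from $x$ to $B$ either lies in $E$, or is an edge of $\Gamma'$ ending at an undisplaced point.

Suppose $\Gamma$ remains the output. Apply lemma 9 to every displaced $x$ and pass to the limit. The edges of $\Gamma$ with a displaced end then have norm at most that of the edges of $\Gamma'$ with a displaced end. All other inner edges agree, so $c(\Gamma)\le c(\Gamma')$, contrary to assumption.

Hence there is a switch to some $\Delta$. It puts every point with its $\Gamma$-anchor or its $\Gamma'$-anchor, and it differs from both partitionings. So both new pairs have smaller $D$.

*Case $\tau<k$.* Choose a point $u$ in a $\Gamma'$-cluster without an anchor, and a $\Gamma$-cluster $V$ without an anchor. By maximality these two clusters are disjoint, and the $\Gamma$-cluster of $u$ contains an anchor. Let $E$ consist of the edges from $u$ to $V$. By lemma 9 there is a switch to some $\Delta$.

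This $\Delta$ contains an edge $uv\in E$, since otherwise restoring $E$ would be a $\Delta$-transformation. An anchor in the $\Delta$-cluster of $u$ and $v$ would share a $\Gamma$-cluster with $u$ and a $\Gamma'$-cluster with $v$. Replacing it by $u$ and $v$ would enlarge the transversal, so there is no such anchor. Thus the anchors together with $v$ form a transversal for $(\Gamma,\Delta)$, and together with $u$ they form one for $(\Delta,\Gamma')$. Both pairs have larger $\tau$. □

**The bounded case**

Assume that $m(1,y)$ is bounded. We work with the *weights* $w=1/d$ and the means $\bar m(W)=1/m(1/W)$, where reciprocals are taken entrywise. Our assumption says that $\bar m(1,0)>0$.

In a $(k+1)$-partitioning $X$, say that $\alpha'$ *beats* $\alpha$ if the inequality in (1) fails, and that they *tie* if it is an equality. If $\alpha$ is beaten, then $X/\alpha$ is not the output. The *size* of an $a\times b$ matrix is $a+b$.

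For three parts $X_1,X_2,X_3$, write $ij$ for the pair $\{X_i,X_j\}$ and $W_{ij}$ for its weights. Then $(W_{13};W_{23})$ is the matrix between $X_1\cup X_2$ and $X_3$, and $(W_{12},W_{13})$ is the matrix between $X_1$ and $X_2\cup X_3$.

**Lemma 11.** *The mean $\bar m$ is positive on every nonzero nonnegative matrix.*

*Proof.* This holds for sizes 2 and 3. Let $3\le s\le r+1$, and assume it for sizes below $s$. Take a $(k+2)$-partitioning $Z$ with parts $X_1,X_2,X_3$ of total size $s$, and a pair $\nu$ disjoint from them. Stage the three parts as one group and $\nu$ as another, with constant weight $\sigma$ on $\nu$.

The output is one of *four candidates*: it merges all three $X_i$, or it merges $\nu$ and one of $12,13,23$. Otherwise, by lemma 5, the first group has two clusters $P,Q$ that both meet some $X_i$, with $P\not\subseteq X_i$ say. Cut $P\cap X_i$ off $P$ and merge it with $Q$. The cut has bounded weights. The merged pair has size below $s$ and contains an arbitrarily heavy edge. This contradicts (1).

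In $Z/12$, the pair $\{X_1\cup X_2,X_3\}$ ties with $\nu$ when $\sigma=\kappa\,\bar m(W_{13};W_{23})$, for a constant $\kappa>0$. In $Z/23$, the pair $\{X_1,X_2\cup X_3\}$ ties with $\nu$ when $\sigma=\kappa'\,\bar m(W_{12},W_{13})$. We claim that
$$\kappa\,\bar m(W_{13};W_{23})=\kappa'\,\bar m(W_{12},W_{13})\tag5$$
whenever, in $Z/\nu$, the pairs 12 and 23 tie with positive means and 13 beats neither. Zero entries are allowed.

Suppose the left side is larger, and choose $\sigma$ strictly between the two sides. Perturb the blocks so that all entries are positive and 12 beats both 23 and 13. This excludes two candidates. The candidate merging 12 and $\nu$ is excluded in $Z/12$, and the candidate merging all three parts is excluded in $Z/23$. The opposite inequality is symmetric, so (5) holds.

Consider now a shape of size $s$ with at least three rows. By (5), a block of rows may be replaced by any block of equal shape and mean, provided this mean is large enough relative to the remaining rows. Start with $\mathbf1$, multiply all rows but the first by a large factor, and replace them by a single entry in the second row. The third row is now zero, so all the other rows can be replaced by a single entry. The mean is still positive.

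Up to transposition, the only other shape of size at least 4 is $2\times2$. Apply (5) with $|X_1|=|X_2|=1$, $W_{13}=0$, and single entries in the other blocks. This reduces it to the shape $1\times3$. □

Let $N$ be $\bar m$ rescaled to have value 1 on a matrix whose only nonzero entry is 1. Put $x\oplus y=N(x,y)$, so that $x\oplus y\ge\max(x,y)$. Taking $W_{13}=0$ and a single entry in $W_{12}$ in (5) shows that *zero rows and columns do not affect $N$*.

By lemma 11 and (1), there is a constant $C$ such that in any output
$$\text{every split of a cluster cuts an edge of weight at least }\tfrac1C\max_{e\text{ outer}}w(e).\tag6$$

This gives the following *connectivity rule*. Take at least $k$ parts with very heavy edges inside. Give fixed positive weights to some edges that join the parts into at most $k$ components, and make all others very light. Then every cluster is a union of parts, connected by the chosen edges.

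Indeed, if a part were split, (6) would put every cluster inside a part, giving more than $k$ clusters. If a cluster were disconnected, (6) would make every chosen edge inner, giving fewer than $k$.

**Lemma 12.** *For each $(k+1)$-partitioning $X$ there are constants $\lambda_\alpha>0$ such that $\alpha$ beats $\alpha'$ exactly when $\lambda_\alpha N(w_\alpha)>\lambda_{\alpha'}N(w_{\alpha'})$. For any three parts the following hold.*

*(a) If some other part of $X$ is not a singleton, then*
$$\lambda_{12}N(W_{12})=\lambda_{23}N(W_{23})\ge\lambda_{13}N(W_{13})\quad\Longrightarrow\quad\lambda_{23}N(W_{13};W_{23})=\lambda_{12}N(W_{12},W_{13}).\tag7$$

*(b) The largest of $\lambda_{12},\lambda_{13},\lambda_{23}$ occurs at least twice. If $1\oplus1>1$, all three are equal.*

Note that (a) is available for any three sizes with sum at most $r+1$.

*Proof.* Give positive constant weights to any three pairs. By the connectivity rule the output merges one of them, so "beats" has no 3-cycle. Hence the pairwise constants multiply to 1 around every triangle, and the $\lambda_\alpha$ exist.

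For (a), split the other part to obtain $Z$ and $\nu$, and apply (5). Setting $W_{13}=0$ identifies the constant.

For (b), choose a representative in each part of $X$, and a point $z$ that is not a representative. Split off $z$ to obtain $Z$. Give positive weights only to the triangle on the representatives of $X_1,X_2,X_3$, and to the edge $\nu$ from $z$ to the representative of its former part. The connectivity rule leaves the same four candidates as before. So the proof of (5) gives (7) for these single-entry blocks, for every $X$. That is,
$$1\oplus\lambda_{23}x=1\oplus\lambda_{12}x\qquad(0\le x\le1/\lambda_{13}).$$
Suppose $\lambda_{12}<\lambda_{23}$. Iterating this identity towards $x=0$ gives $1\oplus(\lambda_{23}/\lambda_{13})=1$, so $\lambda_{23}\le\lambda_{13}$. Then $\lambda_{12}<\lambda_{13}$, and the same argument gives $\lambda_{13}\le\lambda_{23}$. Thus $\lambda_{13}=\lambda_{23}$ and $1\oplus1=1$. □

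**Lemma 13.** *If $1\oplus1=1$, then $N=\max$ and $F$ is of type III.*

*Proof.* Let $e(a,b)\ge1$ be the value of $N$ on the all-ones $a\times b$ matrix. We prove $e(a,b)=1$ by induction on the size, which gives $N=\max$. In (7), take $W_{13}$ and $W_{23}$ to be all ones, and let $W_{12}$ have the single entry $t=\lambda_{23}/\lambda_{12}$.

For $b=1$, let $X_1,X_3$ be singletons. Relabeling gives $\lambda_{12}=\lambda_{23}$, and lemma 12(b) gives $\lambda_{23}\ge\lambda_{13}$. So (7) yields $e(a,1)=1\oplus1=1$.

For $a,b\ge2$, divide the rows into $X_1,X_2$, named so that $\lambda_{23}\ge\lambda_{13}$. Lemma 12(b) gives $t\ge1$. So (7) yields $e(a,b)\le e(|X_1|,a+b-|X_1|)$. Repeat until one row remains.

Now let $d$ have distinct lengths, and suppose a cluster of $F(d)$ is not connected in the MST. Split it into a pair $\alpha$ of parts with no MST edge between them. Let $f$ be the heaviest edge between these parts. The MST path joining the ends of $f$ consists of heavier edges, and it leads from one part of $\alpha$ to the other through other parts. By lemma 12(b) and induction along this path, it crosses a pair $\beta$ with $\lambda_\beta\ge\lambda_\alpha$. Then $\beta$ beats $\alpha$, a contradiction.

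So $F(d)$ deletes $k-1$ edges from the MST, and (6) gives the bound in (III). For arbitrary $d$, take a limit of $F(d)$-transformations with distinct lengths. □

**Lemma 14.** *If $1\oplus1>1$, then $N=\|\cdot\|_p$ for a finite $p$, and $F$ is of type II.*

*Proof.* 1. *The norm.* By lemma 12(b), the $\lambda_\alpha$ of each $X$ are equal. So (7) says that if the rows, or the columns, are divided into two blocks, then a block with at least as large an $N$ as the other may be replaced by a single entry of that value. In particular, $N(x,y,z)=(x\oplus y)\oplus z$ when $x\oplus y\ge z$. For $i\le j$ and $j\ge2$, evaluating $N(\varphi(j-1),1,\varphi(i))$ in two ways gives
$$\varphi(j)\oplus\varphi(i)=(\varphi(j-1)\oplus\varphi(i))\oplus1.$$
By induction this equals $\varphi(i+j)$, so lemma 7 applies.

We extend $N=\|\cdot\|_p$ by induction on the size. With at least three rows, replace all but a row of least norm by a single entry, and delete a zero row. For the shape $2\times2$, replace the heavier row by a single entry. Its column is now the heavier column. Replace that column by a single entry in the other row, and again delete a zero row.

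2. *Setting up the induction.* From now on the weight of an edge is $d^{-p}$, and $\mathrm{val}(\Gamma)$ is the total inner weight. We must show that $F(d)=\Gamma$ implies $\mathrm{val}(\Gamma)\ge\mathrm{val}(\Gamma')$.

Call the nonempty intersections of clusters of $\Gamma$ and $\Gamma'$ *cells*, and induct on their number. Step 1 and (1) settle the case of $k+1$ cells. Suppose there are more, and that $\gamma=\mathrm{val}(\Gamma')-\mathrm{val}(\Gamma)>0$.

A pair of cells is *blue* if it is together in $\Gamma$, *red* if it is together in $\Gamma'$, and *neutral* otherwise. Its weight is the sum of its edge weights. Let $t$ be the least weight cut by splitting a cluster of $\Gamma$ along cells, and let $\Gamma_0$ be the result of that split. Define $t'$ and $\Gamma_0'$ likewise.

Fix a sufficiently small $\delta>0$. By a $\Gamma$-transformation, make the edges inside cells very heavy and the total neutral weight negligible relative to $\delta$. By (6), all outputs below consist of unions of cells, and we consider only such partitionings. *Induction applies to any two of them that keep a common pair of cells together.*

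For a pair $g$ of cells in different parts of $\Gamma_0$, let $\Gamma_0+g$ merge those parts. It contains a blue pair, and its value is at least $\mathrm{val}(\Gamma)-t$ plus the weight of $g$. So red pairs have weight at most $t$. Comparing $\Gamma$ with $\Gamma'_0+g$ shows that blue pairs have weight at most $t'-\gamma$.

3. *Spokes.* Let $Q=\Gamma$ if $t'\le t$, and let $Q=\Gamma'$ otherwise. Choose a cluster of $Q$ with cells $y_0,\dots,y_j$, where $j\ge1$, and a cell $x$ outside it. At most one pair $xy_i$ is colored. So we may assume that the *spokes* $xy_1,\dots,xy_j$ are neutral.

Form $Q_1$ from $Q$ by detaching $y_0$ and merging $y_1,\dots,y_j$ with the cluster of $x$. It gains all the spokes and loses only the pairs $y_0y_i$. We will raise the weights of the spokes one at a time. This changes neither $\mathrm{val}(\Gamma)$ nor $\mathrm{val}(\Gamma')$, and the output is never $\Gamma'$.

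Consider a switch from $\Gamma$ to $\Delta$. A partitioning containing two spokes contains a pair with the color of $Q$. So if $\Delta$ had no colored pair, it would contain at most one spoke. Since there are at least $k+2$ cells, one of its clusters would have a split of negligible weight, contrary to (6).

By induction, a blue pair in $\Delta$ forces $\mathrm{val}(\Delta)=\mathrm{val}(\Gamma)$ at the switch, and a red pair forces $\mathrm{val}(\Delta)\ge\mathrm{val}(\Gamma')$. Also, $\Delta$ splits a cluster of $\Gamma$ and a cluster of $\Gamma'$. So every switch is of one of two kinds:

- *Blue:* $\Delta$ has no red pair, has value $\mathrm{val}(\Gamma)$, and contains neutral weight at least $t$.
- *Red:* $\Delta$ has no blue pair, has value at least $\mathrm{val}(\Gamma')$, and contains neutral weight at least $t'$.

4. *Case $t'\le t$.* Raise the spokes in turn to $t'-\delta$. At the end $Q_1$ has larger value than $\Gamma$, so there is a switch. It is not red, because $\Delta$ would then contain at most one spoke. So it is blue, and $\Delta$ must contain a fully raised spoke $g$. But $\Gamma_0'+g$ also contains $g$, and its value is at least $\mathrm{val}(\Gamma')-\delta>\mathrm{val}(\Delta)$. This contradicts the induction hypothesis.

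5. *Case $t<t'$.* Put $v^*=\mathrm{val}(\Gamma')-(j+3)\delta$. For small $\delta$, this exceeds both $\mathrm{val}(\Gamma)$ and $\mathrm{val}(\Gamma')-t'+t$. Raise the spokes in turn to $t-\delta$, but stop as soon as some $\Delta^*\ne\Gamma'$ without blue pairs reaches the value $v^*$.

No red switch occurs in this phase, because such values stay at most $v^*$. No blue switch occurs, because $\Delta$ would contain at most one spoke. So $\Gamma$ remains the output. We do stop: with all spokes raised, $Q_1$ has value above $v^*$, and by induction it then has no blue pair.

Since $v^*>\mathrm{val}(\Gamma')-t'+t$, the partitioning $\Delta^*$ contains a fully raised spoke $g$. Raise $g$ further, to $t+\delta$. At the end $\Gamma_0+g$ has larger value than $\Gamma$, so there is a switch to some $\Delta$. It is not red, since $v^*+2\delta<\mathrm{val}(\Gamma')$. So it is blue, and the one spoke in $\Delta$ must be $g$. Then $\Delta$ and $\Delta^*$ share $g$, while $\mathrm{val}(\Delta)<v^*\le\mathrm{val}(\Delta^*)$. This again contradicts the induction hypothesis. □

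Lemmas 10, 13 and 14 cover all cases, and prove theorem 3.

## 4 The resulting taxonomy

We continue to assume $6\le k\le n-4$. One further property now identifies Min-Sum. It says that if two measurements lead to the same clustering, then so does their sum. It is analogous to a condition used by Young [You75] for voting rules.

ADDITIVITY. *If $F(d)=F(d')$, then $F(d+d')=F(d)$.*

**Theorem 15.** *Up to the treatment of ties, Min-Sum $k$-clustering is the only Additive clustering function.*

*Proof.* Min-Sum$_1$ is Additive because its objective is linear in $d$. Conversely, let $F$ be Additive. Adding two staged inputs on the same side of the threshold $\theta_{\alpha\beta}$ shows that this threshold is both subadditive and superadditive. So it is linear, and $m(x,y)=(x+y)/2$. This is the unbounded case with $p=1$. □

Theorem 2 used the parity of cluster sizes. The next result shows that some such arithmetic is unavoidable, and gives a simple condition that rules it out.

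**Theorem 16.** *Let $F$ be a clustering function of neither type I nor type II, and let $d$ have distinct lengths.*

*(a) Any two clusters $A,B$ of $F(d)$ form the Single-Linkage 2-partitioning of $A\cup B$, unless the two sizes in that Single-Linkage partitioning have a common divisor greater than 1.*

*(b) Suppose $F$ returns every partitioning whose inner edges are all shorter than its outer edges. Then $F(d)$ is the Single-Linkage $k$-partitioning.*

*Proof.* We are in the case of lemma 13.

(a) Fix the other clusters and put $h=|A\cup B|$. Two nested nonempty proper subsets of $A\cup B$ define two splits, which are two merges of one $(k+1)$-partitioning. The ratio of their constants $\lambda$ depends only on the sizes of the subsets. Given three nested subsets, join the four resulting parts in a path by three single edges. By the connectivity rule the output cuts one of these edges. So the three comparisons have no cycle, and the ratios are multiplicative.

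Hence there is a function $G$ such that a merge producing sizes $i,h-i$ has constant proportional to $G(i)$. Relabeling gives $G(i)=G(h-i)$. By lemma 12(b), $G(i+j)\le\max(G(i),G(j))$ for $i+j<h$. Therefore 0 and the residues at which $G$ is not maximal form a proper subgroup of $\mathbb Z/h\mathbb Z$.

The MST of $A\cup B$ consists of trees on $A$ and $B$ and a joining edge $e$. Suppose Single-Linkage instead cuts a longer edge $f$. Say $f$ divides $A$ into $X_1,X_2$, with $e$ joining $X_2$ to $X_3=B$. Since 23 does not beat 12, we have $\lambda_{12}>\lambda_{23}$, that is, $G(|X_3|)>G(|X_1|)$. So $|X_1|$ lies in the proper subgroup, and it is not coprime to $h$.

(b) The hypothesis gives $\theta_{\alpha\beta}(\mathbf1)=1$, so all constants in (1) are 1. Since $\bar m=\max$, (6) holds with $C=1$. Thus $F$ deletes the $k-1$ longest edges of the MST. □

## 5 Conclusions & future directions

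Fixing $k$ removes Kleinberg's impossibility, but it leaves little freedom. A user who accepts the axioms and Symmetry can choose a Min-Sum objective, a Min-Cut objective, or a way of cutting the minimum spanning tree. In the first two cases one exponent determines the function up to ties, and the optimum must be found exactly. For fixed $p$, the first problem contains graph coloring, and the second is NP-hard when $k$ is part of the input [GH94].

Three questions remain. We have not treated $k\le5$ or $n-k\le3$; in particular, lemma 6 needs spare clusters to compare means. We have constrained the functions of type III, but have not listed them all. Finally, our test inputs violate the triangle inequality, and functions defined only on metrics may form a larger class.
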